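# On the mean of truncated normal distributions with diagonally dominant or M-matrix inverse covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normal vector can be forced into a box by conditioning or by projection in the Mahalanobis metric. We prove that, if the inverse covariance matrix is diagonally dominant, the two resulting means differ in every coordinate by at most an absolute constant times the largest standard deviation. The constant does not depend on the dimension, the condition number, the untruncated mean or the box. For left truncation and an inverse covariance matrix with nonpositive off-diagonal entries, we obtain explicit two-sided bounds for the mean and for the probability of the truncation region. If, in addition, no finite truncation point lies below the untruncated mean, these bounds determine the shift of the mean and the logarithm of the probability up to absolute constant factors. Both can then be computed within such factors in deterministic polynomial time. In particular, this determines the order of the entropic repulsion of the Gaussian free field on every finite network.

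## 1. Introduction

Let $X\sim\mathcal N(\mu,\Sigma)$ be an $n$-dimensional normal vector and let $K$ be a product of intervals. The truncated mean $m=E[X\mid X\in K]$ is needed in censored regression and in Bayesian inference under constraints. The mode of the truncated distribution is easy to compute, but many constraints acting together can push the mean far away from it.

Methods for computing $m$ fall into three groups. Exact formulas [2], [3] reduce it to normal probabilities of almost the same dimension. Markov chain methods [4] are randomized, and suitable versions reach any prescribed accuracy in polynomial time [5]. Deterministic iterations, such as expectation propagation [6], are fast, but their accuracy is mostly assessed by experiment.

The scheme of Koutroumbas, Themelis and Rontogiannis [1] belongs to the third group. It replaces every draw of the Gibbs sampler by the corresponding conditional mean. They prove convergence for one-sided truncation and strictly diagonally dominant $\Sigma^{-1}$. They observe that the error grows as the dominance weakens, and they leave its theoretical analysis open. Their scheme is a mean-field coordinate ascent, for which there are now general convergence theorems [7], [8] and error bounds that depend on the strength of the interactions [9].

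The same mean is studied in statistical mechanics. A Gaussian free field is a centered normal vector whose inverse covariance is the Laplacian of a network with zero boundary values, and is therefore diagonally dominant. The rise of its mean under conditioning on positivity is called *entropic repulsion*. It has been determined for $\mathbb Z^d$ with $d\ge3$ [10], for the planar lattice [11], [12], for the binary tree [13], for Sierpinski carpets [14] and for random conductances [15]. These proofs use the geometry of the particular graph. We know of no earlier formula that gives even the order of the mean on all networks.

The present paper compares $m$ with the mean of the projection of $X$ on $K$. There are three results.

1. If $\Sigma^{-1}$ is diagonally dominant, the two means differ in each coordinate by at most $C\sigma_{\max}$. Here $\sigma_{\max}^2=\max_i\Sigma_{ii}$ and $C$ is absolute. The signs of the entries, the vector $\mu$ and the box are arbitrary, and no margin of dominance is required (Theorem 1).
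2. For left truncation and $\Sigma^{-1}$ with nonpositive off-diagonal entries, the comparison has a sign and explicit constants. It also bounds $P(X\in K)$ from both sides (Theorem 2).
3. In the latter setting, if no finite truncation point lies below the mean, a deterministic polynomial-time scheme computes every $m_i-\mu_i$, and $\log P(X\in K)$, within absolute constant factors (Theorem 3).

For the free field on any finite network, Theorem 2 gives

$$u_i\le E[X_i\mid X\ge0]\le\min\{102\,u_i,\ u_i+40\,\sigma_{\max}\},\qquad u_i=E\Big[\sup_\tau E_i\,X(W_\tau)\Big].\tag{1}$$

Here $W$ is the random walk from $i$, absorbed at the boundary. The stopping rule $\tau$ may depend on the unconditioned field $X$. Thus (1) always gives the order of the repulsion, and it gives the leading constant whenever the repulsion is much larger than $\sigma_{\max}$. It is a counterpart of the description of cover times through the free field in [18]. For the planar lattice and the tree, [12] and [13] have finer error terms.

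Several ingredients come from earlier work. Projection has been used in place of truncation in Bayesian computation [16], [17]. Subtracting the free dynamics from the reflected dynamics follows [19], and a random walk representation of the derivative of the reflected dynamics appears in [20]. Threshold stopping rules are standard in prophet inequalities [21]. The use of dimension reduction and Gaussian comparison for derandomization is due to Meka [22]. The main new steps are the two dimension-free stopping estimates (Propositions 3 and 4) and their use to control an interpolation between truncation and projection.

Section 2 fixes the notation and recalls known facts. Section 3 presents the approximation. Section 4 studies an auxiliary iteration, and Section 5 proves the theorems. Examples are given in Section 6 and conclusions in Section 7. The two stopping estimates are proved in the Appendix.

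## 2. Preliminaries and previous work

Throughout, $\Sigma$ is positive definite, $Q=\Sigma^{-1}$, $\sigma_i=\Sigma_{ii}^{1/2}$ and $X^0=X-\mu$. We write $\langle x,y\rangle_Q=x^TQy$, with norm $\|\cdot\|_Q$. The box is $K=\prod_i[a_i,b_i]$, where $-\infty\le a_i<b_i\le\infty$. The set $J$ of coordinates with a finite endpoint is assumed nonempty. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector. The map $\operatorname{clip}$ sends each coordinate to the nearest point of its interval.

The matrix $Q$ is *diagonally dominant* if $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$. By **case (M)** we mean that $Q_{ij}\le0$ for $i\ne j$ (so $Q$ is an M-matrix) and that $b_i=\infty$ for all $i$.

For left truncation, the scheme of [1] repeats the updates

$$w_i\leftarrow\mu_i^*+\sigma_i^*\,\frac{\phi}{\Phi}\Big(\frac{\mu_i^*-a_i}{\sigma_i^*}\Big),\qquad \mu_i^*=\mu_i-\sum_{j\ne i}\frac{Q_{ij}}{Q_{ii}}(w_j-\mu_j),\qquad \sigma_i^*=Q_{ii}^{-1/2},\tag{2}$$

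where $\phi$ and $\Phi$ are the standard normal density and distribution function.

We use five known facts.

**(F1) Concentration and isoperimetry** [23]. Let $G$ be a function of a sequence of independent standard normals that is $L$-Lipschitz under $\ell_2$ perturbations. Then $\operatorname{Var}G\le L^2$ and $P(\pm(G-EG)\ge z)\le e^{-z^2/2L^2}$ for $z\ge0$. If $L=1$ and $P(G\ge r)\le\frac12$, then
$$P(G\ge r+z)\le P(G\ge r)\,e^{-z^2/2}.$$

**(F2) The Sudakov–Fernique inequality** [24]. If finite normal families $U,V$ have equal means and $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(V_i-V_j)$ for all $i,j$, then $E\max U_i\le E\max V_i$.

**(F3) Reflected dynamics** [25], [26]. The diffusion $dZ=-Q(Z-x)\,dt+\sqrt2\,dB$, normally reflected in $K$, preserves the truncation of $\mathcal N(x,\Sigma)$ to $K$. The scheme
$$Z\leftarrow\operatorname{clip}\big(Z-hQ(Z-x)+\sqrt{2h}\,\omega\big),\qquad\omega\sim\mathcal N(0,I),$$
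converges to this diffusion in $L^1$ on bounded time intervals as $h\to0$.

**(F4) The obstacle problem** [27], [28]. In case (M), $\Sigma$ has nonnegative entries. Call $y$ *superharmonic* if $Qy\ge0$; such a vector is nonnegative. For $f\in\mathbb R^J$ there is a least superharmonic vector $Rf$ with $Rf\ge f$ on $J$. The vector $QRf$ vanishes outside $\{i\in J:(Rf)_i=f_i\}$, and $Rf$ can be computed by $O(n)$ linear solves. The map $R$ is monotone, subadditive and positively homogeneous.

Suppose also that $Q$ is a positive diagonal matrix times $I-P$, with $P$ substochastic. Let $W$ be the chain with transition matrix $P$, where the missing mass goes to an absorbing state $\partial$. Then
$$(Rf)_i=\sup_\tau E_i f(W_\tau),$$
with $f(\partial)=0$ and $f=-\infty$ at untruncated coordinates. All vectors below are extended by $0$ at $\partial$.

**(F5) Dimension reduction** [29]. Any $N$ points of Euclidean space can be mapped, in deterministic polynomial time, into $\mathbb R^d$ with $d=O(\varepsilon^{-2}\log N)$, so that every distance is multiplied by a factor in $[1-\varepsilon,1]$.

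Finally, superharmonic vectors $y\le y'$ satisfy

$$\|y\|_Q^2\le\langle y,y'\rangle_Q\le\|y'\|_Q^2.\tag{3}$$

## 3. The proposed model

We approximate $m$ by the mean of the projected vector,

$$p=E\,\Pi(X),\qquad \Pi(x)=\arg\min_{z\in K}\|z-x\|_Q.\tag{4}$$

Both $m$ and $p$ transform in the same way under a rescaling of the coordinates. Since $\Pi$ is nonexpansive in $\|\cdot\|_Q$, the variable $\Pi_i(X)$ is a $\sigma_i$-Lipschitz function of standard normals. By (F1), the average of $O(\log(n+1))$ independent projections estimates every $p_i$ within $\sigma_i$ with high probability.

In case (M), the optimality conditions for (4) and (F4) give $\Pi(x)=x+R(a-x)$. In this case we put

$$u=p-\mu=E\,R(a-\mu+X^0),\qquad u^0=E\,RX^0,\qquad s=R\sigma.\tag{5}$$

These three vectors are superharmonic. If $Q$ is also diagonally dominant, then $s\le\sigma_{\max}\mathbf 1$.

The expectation defining $u$ can be replaced by a finite sum. For $0<\varepsilon\le\frac12$, the deterministic scheme for case (M) is as follows.

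1. Compute $s$ and vectors $v_i$ with $v_i^Tv_j=\Sigma_{ij}$.
2. Apply (F5) to the points $0$ and $v_i/s_i$, $i\in J$. After a translation, call their images $0$ and $y_i\in\mathbb R^d$.
3. Let $g\sim\mathcal N(0,I_d)$. Round each coordinate independently and without bias to one of the two neighbouring points of $\frac\varepsilon2\mathbb Z$, and call the result $g'$. Put $\hat g=g'$ if $\|g'\|_2\le3\sqrt d$, and $\hat g=0$ otherwise.
4. Sum over the possible values of $\hat g$ to obtain the following estimate of $m-\mu$:
$$w=51s+E\,R\big((a_i-\mu_i+s_i\,y_i^T\hat g)_{i\in J}\big).\tag{6}$$

Step 3 only defines the weights of the sum, so nothing is sampled. By a volume count, $\hat g$ takes $O(1/\varepsilon)^d$ values. Their probabilities are obtained from one-dimensional normal integrals. The scheme therefore uses $(n+1)^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ arithmetic operations and evaluations of elementary functions and of erfc. This count does not depend on the entries of $\Sigma$.

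## 4. Convergence issues

Let $x+F(x)$ be the mean of $\mathcal N(x,\Sigma)$ truncated to $K$, and let $F'$ denote the Jacobian. The error of (4) will be governed by

$$D(x)=\big(I+F'(x)\big)F(x).$$

In this section we approximate $F$ by a contracting iteration and express the corresponding $D$ through a random walk. We assume the following normalization, to which the theorems will be reduced.

**(N)** The margin $\gamma=\min_i\big(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\big)$ is positive, and $\sigma_i<1$ for $i\in J$.

For small $h>0$, the matrix $P=I-hQ$ has $\|P\|_\infty=1-h\gamma$. Let $\omega=(\omega_t)_{t\ge0}$ be independent $\mathcal N(0,I)$ vectors, and put

$$Y_t=\sqrt{2h}\sum_{k\ge0}P^k\omega_{t+k}.$$

This sequence is stationary, with covariance $(Q-hQ^2/2)^{-1}$. We take $h$ so small that $\operatorname{Var}Y_t(i)\le1$ for $i\in J$. Consider the backward recursion

$$\eta_t=\operatorname{clip}(x+Y_t+P\eta_{t+1})-x-Y_t.\tag{7}$$

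**Proposition 1.** *Assume (N). Start (7) from $\eta_N=0$ and let $N\to\infty$.*

*(i) The iterates converge almost surely and in $L^1$ to a stationary solution. Each $\eta_t(i)$ is 1-Lipschitz in $x$ for the $\ell_\infty$ norm, and 1-Lipschitz in $\omega$ for the $\ell_2$ norm.*

*(ii) The functions $F^h(x)=E\eta_0$ converge locally uniformly to $F$ as $h\to0$.*

*Proof.* (i) Each step of (7) is an $\ell_\infty$ contraction with modulus $1-h\gamma$. The first step has size at most a constant plus $\|Y_{N-1}\|_\infty$. This gives convergence and stationarity.

The coordinate $\eta_t(i)$ is the median of
$$(P\eta_{t+1})(i),\qquad a_i-x_i-Y_t(i),\qquad b_i-x_i-Y_t(i).$$
By induction, it is 1-Lipschitz in the supremum norm of the array $(x_j+Y_k(j))_{j\in J,\,k\ge t}$. Each entry of this array is 1-Lipschitz in $x$ and in $\omega$.

(ii) The sequence $x+Y_t+\eta_t$, read backwards in $t$, is a stationary run of the scheme in (F3). Let $\nu_h$ be its marginal law and $\nu$ the truncated law. Let $d_1$ be the Wasserstein distance for $\ell_\infty$. Running $\lceil1/(h\gamma)\rceil$ steps contracts $d_1$ by a factor $1/e$. By (F3), these steps move $\nu$ by $o(1)$. Hence
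$$d_1(\nu_h,\nu)\le d_1(\nu_h,\nu)/e+o(1),$$
so $F^h(x)\to F(x)$. The common Lipschitz bound makes the convergence locally uniform. Q.E.D.

Let $W$ be the walk with transition probabilities $|P_{ij}|$, independent of $\omega$. Its absorption time at $\partial$ has a geometric tail. Let $e_t$ be the product of the signs of the entries $P_{ij}$ traversed up to time $t$. For every vector $f$,

$$E[e_{t+1}f(W_{t+1})\mid W_0,\dots,W_t]=e_t\,(Pf)(W_t).\tag{8}$$

Let $\tau=\tau(\omega)$ be the first $t$ at which $W_t=\partial$ or $\eta_t(W_t)\ne(P\eta_{t+1})(W_t)$. The second alternative says that the walk has met an active constraint. Put

$$\xi_t=e_t\,\big(\eta_t-F^h(x)\big)(W_t).$$

**Proposition 2.** *Assume (N). Then $F^h$ is differentiable, and $D^h=(I+(F^h)')F^h$ satisfies*

$$D^h(x)_i=F^h(x)_i-E_i\big[e_\tau F^h(x)(W_\tau)\big]=E_i\,\xi_\tau,\tag{9}$$

*where the expectation is over both $W$ and $\omega$.*

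*Proof.* Replace $x$ by $x+rv$, and let $\delta_t$ be the resulting change of $\eta_t$ divided by $r$. Then $\|\delta_t\|_\infty\le\|v\|_\infty$ and
$$\delta_t(j)=c_t(j)\,(P\delta_{t+1})(j)-(1-c_t(j))\,v_j,$$
where $c_t(j)\in[0,1]$ is a difference quotient of clip. Iterating with (8), for fixed $\omega$, gives
$$\delta_0(i)=-E_i\sum_{t\ge0}e_t\Big(\prod_{k<t}c_k(W_k)\Big)\big(1-c_t(W_t)\big)\,v(W_t).$$

The argument of clip in (7) contains the independent term $\sqrt{2h}\,\omega_t$. Almost surely, none of its coordinates is an endpoint. As $r\to0$, therefore, $c_t(j)$ tends to $0$ at active constraints and to $1$ elsewhere. By dominated convergence, the derivative of $F^h_i$ in the direction $v$ is $-E_i[e_\tau v(W_\tau)]$. This is linear in $v$ and $F^h$ is Lipschitz, so $F^h$ is differentiable. Taking $v=F^h(x)$ gives the first equality.

By (8), $e_t\eta_t(W_t)$ stopped at $\tau$ is a martingale for fixed $\omega$. Optional stopping applies because the absorption time has a geometric tail. Thus $F^h(x)_i=E_i[e_\tau\eta_\tau(W_\tau)]$, which gives the second equality. Q.E.D.

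## 5. Assessment of the accuracy of the proposed model

Given the walk, each $\xi_t$ is centered and has variance at most 1. However, $\tau$ depends on $\omega$ and selects one of arbitrarily many such variables. The next two propositions bound the effect of this selection by a constant. Both are proved in the Appendix.

**Proposition 3.** *Let $W$ be a Markov chain and $\omega$ an independent standard normal sequence. Let $\xi_t$ be a function of $(W_0,\dots,W_t,\omega)$ that is centered and 1-Lipschitz in $\omega$ for every path. Let $\tau(\omega)$ be a finite stopping time of $W$, jointly measurable in $(W,\omega)$. Suppose that, for almost all pairs $\omega,\omega'$, the process $\xi_t(\omega)-\xi_t(\omega')$ stopped at $\tau(\omega)\wedge\tau(\omega')$ is a martingale. Then $E|\xi_\tau|\le C_0$, an absolute constant.*

For the second proposition, let $W$ have a substochastic transition matrix $P$ of spectral radius less than 1. Let $(f_t(j))_{t\ge0,\,j\in J}$ be a normal family independent of $W$, stationary in $t$, with variances at most 1. It may be constant in $t$. Extend $f_t$ as in (F4). For each realization of $f$, let
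$$\eta_t(i)=\sup_\tau E_if_{t+\tau}(W_\tau).$$
Then define
$$\bar\eta=E\eta_t,\qquad g_t=(f_t-\bar\eta)(W_t),\qquad L_t=\sum_{k<t}(\bar\eta-P\bar\eta)(W_k).$$
Since $\eta_t\ge P\eta_{t+1}$, the process $L$ is nondecreasing. Moreover, $\bar\eta(W_t)+L_t$ is a martingale.

**Proposition 4.** *With expectations over both $W$ and $f$,*

*(i) $E_i(\sup_tg_t-4-z)_+\le2e^{-z}\,\bar\eta_i$ for all $z\ge0$;*

*(ii) $E_i\sup_t(g_t-L_t/2)_+\le10$.*

We apply these estimates to the iteration of Section 4.

**Proposition 5.** *Under (N), $\|D(x)\|_\infty\le C_0$ for all $x$. If we are also in case (M), then*

$$0\le D(x)\le20\cdot\mathbf 1,\qquad F\big(x+F(x)+(4+z)\mathbf 1\big)\le2e^{-z}F(x)\quad(z\ge0).\tag{10}$$

*Proof.* We first prove the statements for $F^h$ and $D^h$. The term $F^h(x)$ cancels in $\xi_t(\omega)-\xi_t(\omega')$. By (8), this difference is a martingale until $\tau(\omega)\wedge\tau(\omega')$. Propositions 1–3 give $\|D^h\|_\infty\le C_0$.

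In case (M), all the signs $e_t$ equal 1. The recursion (7) becomes
$$\eta_t=\max(f_t,P\eta_{t+1}),\qquad f_t=a-x-Y_t.$$
We are thus in the setting of Proposition 4, with $\bar\eta=F^h(x)$. The first expression in (9) equals $E_iL_\tau$, which is nonnegative. The second equals $E_ig_\tau$, because $\eta_\tau(W_\tau)=f_\tau(W_\tau)$. Hence
$$0\le D^h(x)_i=2E_i(g_\tau-L_\tau/2)\le20.$$

If $x$ is replaced by $x+F^h(x)+(4+z)\mathbf 1$, the reward for stopping at time $t$ before absorption becomes $g_t-4-z$. Proposition 4(i) then gives the second bound in (10) for $F^h$.

Finally, $F^h\to F$ locally uniformly and the Jacobians are uniformly bounded. Therefore $D^h\to D$ in the sense of distributions. Since $D$ is continuous, all the bounds pass to the limit. Q.E.D.

The next step connects truncation with projection. Let $F_\theta$ and $D_\theta$ be defined as $F$ and $D$, with covariance $\theta\Sigma$.

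**Proposition 6.** *Under (N),*

$$m-p=\int_0^1E\,D_\theta\big(\mu+\sqrt{1-\theta}\,X^0\big)\,\frac{d\theta}{\theta}.\tag{11}$$

*Consequently $\|m-p\|_\infty\le2C_0$. In case (M), $0\le m-p\le40\cdot\mathbf 1$.*

*Proof.* The probability $P(x+\sqrt\theta X^0\in K)$ solves the heat equation for the operator $\frac12\Delta_\Sigma=\frac12\sum_{i,j}\Sigma_{ij}\partial_i\partial_j$. Its logarithm $\Lambda_\theta$ therefore satisfies
$$\partial_\theta\Lambda_\theta=\tfrac12\Delta_\Sigma\Lambda_\theta+\tfrac12\nabla\Lambda_\theta^T\,\Sigma\,\nabla\Lambda_\theta.$$
Since $F_\theta=\theta\Sigma\nabla\Lambda_\theta$, differentiation gives

$$\partial_\theta F_\theta=\tfrac12\Delta_\Sigma F_\theta+D_\theta/\theta.\tag{12}$$

Rescale the box by $\theta^{-1/2}$. Propositions 1 and 5 show that $F_\theta$ is 1-Lipschitz and that $\|D_\theta\|_\infty\le C_0\sqrt\theta$. In case (M) they give $0\le D_\theta\le20\sqrt\theta\,\mathbf 1$.

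Let $B$ be a Brownian motion with covariance $\Sigma$. Apply Itô's formula to $F_{1-t}(\mu+B_t)$ and use (12). For $0<\delta<1$ we obtain
$$F_1(\mu)-E\,F_\delta(\mu+B_{1-\delta})=\int_\delta^1E\,D_\theta(\mu+B_{1-\theta})\,\frac{d\theta}\theta.$$

As $\delta\to0$, the truncation of $\mathcal N(x,\delta\Sigma)$ concentrates at its mode, so $F_\delta(x)\to\Pi(x)-x$. By the common Lipschitz bound, the left side tends to $(m-\mu)-(p-\mu)$. This proves (11). The bounds follow from $\int_0^1\theta^{-1/2}d\theta=2$. Q.E.D.

**Theorem 1.** *There is an absolute constant $C$ such that, for every diagonally dominant $\Sigma^{-1}$, every $\mu$ and every box $K$,*
$$\big\|E[X\mid X\in K]-E\,\Pi(X)\big\|_\infty\le C\max_{i\in J}\sigma_i.$$
*More generally, without assuming dominance, let $r$ be a positive vector with $Q_{ii}r_i\ge\sum_{j\ne i}|Q_{ij}|r_j$ for all $i$ and $r_i\ge\sigma_i$ for $i\in J$. Then $|m_i-p_i|\le Cr_i$ for all $i$.*

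*Proof.* The first statement is the case of constant $r$. The vector $(X_i/r_i)$ has a diagonally dominant inverse covariance, and its variances on $J$ are at most 1. Adding $\delta I$ to this inverse covariance ensures (N). Apply Proposition 6 and let $\delta\to0$, using the continuity of $m$ and $p$ in $Q$. Q.E.D.

**Theorem 2.** *In case (M), with $u$ and $s$ as in (5),*

$$u\le m-\mu\le u+40s,\tag{13}$$

$$\|u\|_Q^2\le2\log\frac1{P(X\in K)}\le\|u+62s\|_Q^2.\tag{14}$$

*If also $a_i\ge\mu_i$ for all $i\in J$, then $s\le\sqrt{2\pi}\,u$. In that case the upper bounds are at most $102\,u$ and $157^2\|u\|_Q^2$, respectively.*

*Proof.* For $\delta>0$, the vector $s_\delta=s+\delta\Sigma\mathbf 1$ is positive, exceeds $\sigma$ on $J$, and satisfies $Qs_\delta>0$. Dividing the coordinates by it gives (N). We may therefore use Propositions 5 and 6 with $s_\delta$ in place of $\mathbf 1$, and then let $\delta\to0$. This proves (13), and it proves (10) with $s$ in place of $\mathbf 1$.

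For (14), let $\Lambda=\Lambda_1$ and define
$$\Gamma(x)=-\Lambda(x)-\tfrac12\|F(x)\|_Q^2.$$
This is the relative entropy of the truncated law with respect to $\mathcal N(x+F(x),\Sigma)$, so $\Gamma\ge0$. Also $\nabla\Gamma=-QD$, because $QF=\nabla\Lambda$ and $QF'$ is symmetric.

The vector $v=F(\mu)=m-\mu$ is superharmonic, since $\Lambda$ is nondecreasing in every coordinate. The lower bound in (14) now follows from $\Gamma\ge0$, (13) and (3).

For the upper bound, put $y=v+4s$. Since $Qy\ge0$ and $D\le20s$, integration along the segment from $\mu$ to $\mu+y$ gives
$$\Gamma(\mu)\le\Gamma(\mu+y)+20\langle y,s\rangle_Q\le-\Lambda(\mu+y)+20\langle y,s\rangle_Q.$$
We have $\Lambda(\mu+y+zs)\to0$ as $z\to\infty$. The second bound in (10) and $Qs\ge0$ therefore give
$$-\Lambda(\mu+y)=\int_0^\infty\langle s,F(\mu+y+zs)\rangle_Q\,dz\le2\langle s,v\rangle_Q.$$
Combining these estimates,
$$-2\Lambda(\mu)\le\|v\|_Q^2+44\langle v,s\rangle_Q+160\|s\|_Q^2\le\|v+22s\|_Q^2.$$
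Now (13) and (3) yield (14).

Finally, suppose that $a\ge\mu$ on $J$. Then $u_i\ge E(X_i^0)_+=\sigma_i/\sqrt{2\pi}$ for $i\in J$. Since $u$ is superharmonic, $s\le\sqrt{2\pi}\,u$. Q.E.D.

Formula (1) is the case $\mu=a=0$, combined with (F4). To analyse the deterministic scheme, we need a version of (F2) for optimal stopping.

**Proposition 7.** *In case (M), let $U,V$ be centered normal vectors indexed by $J$, with variances at most $s_i^2$. Suppose that each increment of the family $\{0\}\cup\{U_i/s_i\}$ has variance at most that of the corresponding increment of $\{0\}\cup\{V_i/s_i\}$. Then, for every $c\in\mathbb R^J$,*
$$E\,R(c+U)\le E\,R(c+V)+10s.$$

*Proof.* The map $R$ vanishes on components of the graph of $Q$ that do not meet $J$, so we discard them. Then $s>0$, and after rescaling $s=\mathbf 1$. For small $h$, the matrix $P=I-hQ$ is substochastic with spectral radius less than 1.

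Use the notation of Proposition 4 for $f=c+V$. Every stopping time satisfies $\bar\eta_i=E_i[\bar\eta(W_\tau)+L_\tau]$. Hence
$$R(c+U)_i-\bar\eta_i\le E_i\sup_t\big((c+U-\bar\eta)(W_t)-L_t/2\big)_+.$$
Take the expectation over $U$ and condition on $W$. By (F2), replacing $U$ by $V$ can only increase the right side. Proposition 4(ii) bounds the result by 10. Q.E.D.

**Theorem 3.** *In case (M), the deterministic estimate (6) satisfies*

$$-\varepsilon u^0\le w-(m-\mu)\le\varepsilon u^0+66s.\tag{15}$$

*If also $a_i\ge\mu_i$ for all $i\in J$, then*
$$\tfrac12(m-\mu)\le w\le167(m-\mu),$$
*and $\|w\|_Q^2$ is within an absolute constant factor of $\log(1/P(X\in K))$. For fixed $\varepsilon$, the number of operations is polynomial in $n$.*

*Proof.* Let $c=a-\mu$, $\tilde X_i=s_iy_i^Tg$ and $\tilde u=E\,R(c+\tilde X)$. Apply Proposition 7 to the pairs $(\tilde X,X^0)$ and $((1-\varepsilon)X^0,\tilde X)$. With the subadditivity of $R$, this gives

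$$u-\varepsilon u^0-10s\le\tilde u\le u+10s,\qquad E\,R\tilde X\le u^0+10s.\tag{16}$$

Next consider the rounding. Every coordinate of $R$ is convex, so replacing $g$ by $g'$ does not decrease $\tilde u$. Given $g$, the coordinates of $g'-g$ are independent, centered and bounded by $\varepsilon/2$. In the convex order, each is dominated by $\varepsilon/2$ times a random sign, and hence by $\frac\varepsilon2\sqrt{\pi/2}$ times a standard normal. By subadditivity, rounding increases $\tilde u$ by at most
$$\tfrac\varepsilon2\sqrt{\pi/2}\;E\,R\tilde X\le\varepsilon u^0+4s.$$

Since $\|y_j\|_2\le1$, the $i$-th coordinate of the integrand in (6) is $s_i$-Lipschitz in $\hat g$. The event $\hat g\ne g'$ implies $\|g\|_2>2\sqrt d$, which has probability at most $e^{-d/2}$. By the Cauchy–Schwarz inequality,
$$E\|\hat g-g'\|_2\le\sqrt{d(1+\varepsilon^2/16)}\;e^{-d/4}<1.$$
Thus $\tilde u-s\le w-51s\le\tilde u+\varepsilon u^0+5s$. Together with (16) and (13), this proves (15).

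If $a\ge\mu$ on $J$, then $u^0\le u\le m-\mu$ and $s\le\sqrt{2\pi}(m-\mu)$. This gives the multiplicative bounds. Since $w$ is superharmonic, the claim about the probability follows from (3) and Theorem 2. The operations were counted in Section 3. Q.E.D.

## 6. Examples

*1st example: the limits of Theorem 1.* For $n=1$ and truncation at the mean, $m-p=\sigma/\sqrt{2\pi}$. The order of the bound therefore cannot be improved.

Nor can dominance be replaced by a bounded condition number. Let $X_1,\dots,X_k,Z$ be independent standard normals, and put $X_0=Z+k^{-1/2}\sum_{i\ge1}X_i$. Truncate $X_1,\dots,X_k$ from the left at 0. The variances are at most 2 and the condition number is less than 7. The projection replaces $X_i$ by $(X_i)_+$ for $i\ge1$ and leaves $Z$ unchanged. Hence $m_0-p_0=\sqrt{k/2\pi}$.

*2nd example: the mode and the scheme (2).* Neither can replace $p$ in Theorem 1. With independent standard normals, let
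$$X_{i,\pm}=Z_0+Z_i+\delta Z_{i,\pm},\qquad1\le i\le k,$$
and truncate to the positive orthant. The Sherman–Morrison formula shows that $Q$ has negative off-diagonal entries and row sums $1/(2k+2+\delta^2)$. It is therefore strictly diagonally dominant.

The mode is 0. The unique fixed point of (2) has equal coordinates $w$, which satisfy
$$\frac{\sigma^*w}{2k+2+\delta^2}=\frac\phi\Phi\Big(\frac{\mu^*}{\sigma^*}\Big).$$
As $\delta\to0$, we have $\sigma^*\to0$ and $\mu^*/w\to1$. The equation then forces $w\to0$.

In the same limit, the conditioning says that $-Z_0$ is the smallest of $k+1$ independent standard normals. The true mean tends to $1+1/k$ times their expected maximum. This is asymptotic to $\sqrt{2\log k}$, while the variances tend to 2.

*3rd example: transitive graphs.* Formula (1) can be evaluated on a whole class of graphs at once.

**Corollary 1.** *Fix a connected, locally finite, vertex-transitive graph on which simple random walk is transient. Let $G$ be its Green function and $g_0=G(x,x)$. For a nonempty finite set $V$ of vertices, let $\zeta$ be the exit time from $V$ and $T=\max_{x\in V}E_x\zeta$. Let $X$ be the centered field whose covariance is the Green function $G_V$ of the walk killed on leaving $V$. Then*
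$$\max_{x\in V}E[X_x\mid X\ge0]=\sqrt{2g_0\log T}+O(1),$$
*where the error is bounded in terms of the graph alone.*

*Proof.* By (1), it suffices to estimate $\max_xu_x$. The value of stopping is at most the maximum of the field along the walk. Hence
$$u_x\le E_x\sqrt{2g_0\log(1+\zeta)}\le\sqrt{2g_0\log(1+T)}.$$

For the lower bound we may assume that $\ell=\log T$ is large. Constants in this proof depend on the graph. Its $k$-step transition probabilities are at most $Ck^{-3/2}$ [30]. Splitting the Green function at a time of order $\ell^2$ shows that each $x$ has at most $C\ell^3$ vertices $y$ with $G(x,y)>1/\ell$.

Start the walk at a vertex attaining $T$, and put $t=\lfloor T/\ell^2\rfloor$. From $T\le2t+T\,P(\zeta>2t)$ we get $P(\zeta\le2t)\le2/\ell^2$. Call $x$ *good* if $P_x(\zeta\le t)\le1/\ell$. A good vertex satisfies
$$G_V(x,x)\ge g_0-g_0/\ell-Ct^{-1/2}\ge g_0-C/\ell.$$
By the strong Markov property, all vertices visited up to time $t$ are good with probability at least $1-2/\ell$. With probability at least $1-1/T$, none is visited more than $C\ell$ times, because the number of returns is geometric.

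On these events, the walk visits at least $T/(C\ell^6)$ good vertices with pairwise correlations at most $C/\ell$. Compare them with equicorrelated normals by Slepian's inequality. With probability $1-O(1/\ell)$, the field exceeds $\sqrt{2g_0\ell}-\sqrt{g_0}$ at one of them. Stopping at the first vertex above this level gives $\max_xu_x\ge\sqrt{2g_0\ell}-O(1)$. Q.E.D.

For a cube of side $N$ in $\mathbb Z^d$, $d\ge3$, the time $T$ has order $N^2$. The height is then $\sqrt{4g_0\log N}+O(1)$, with the leading constant found in [10]. For a ball of radius $N$ in a regular tree of degree at least 3, with zero values outside the ball, the height is $\sqrt{2g_0\log N}+O(1)$.

## 7. Conclusions

Under diagonal dominance of the inverse covariance, truncation and projection give the same mean up to an absolute constant times the largest standard deviation. This holds however close the matrix is to singularity. For M-matrices and left truncation at or above the mean, the projected mean determines the shift of the mean and the logarithm of the truncation probability up to constant factors. Both can be computed within such factors in deterministic polynomial time.

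The constants have not been optimized, and the error of the approximation does not tend to zero with more computation. We do not know whether the factor 102 in (1) can be lowered to 2, which is its exact value in dimension one.

## Appendix

*Proof of Proposition 3.* All constants here are absolute. Let $\omega'$ be an independent copy of $\omega$, and put
$$\Delta_t=\xi_t(\omega)-\xi_t(\omega'),\qquad\theta=\tau(\omega)\wedge\tau(\omega'),\qquad M_t=E\big[\max_{k\le t}|\Delta_k|\;\big|\;W\big].$$
Given $W$, each $\Delta_t$ is centered and $\sqrt2$-Lipschitz in $(\omega,\omega')$. The process $M$ is nondecreasing and adapted to $W$. It satisfies $M_0\le\sqrt2$ and $M_{t+1}\le M_t+\sqrt2$. Define
$$T(r)=\inf\{t:M_t\ge r\},\qquad q(r)=P(T(r)\le\theta).$$
The time $T(r)$ may be infinite. It depends on $W$ alone, so (F1) applies at this time after conditioning on $W$.

(A) We first show that $q(r)\le Cr^{-4}$. Fix $r\ge100$, and put $T=T(1.2r)$ and $S=\sup_{k\le T}|\Delta_k|$. The conditional mean of $S$ is at most $1.2r+\sqrt2$, and it is at least $1.2r$ when $T<\infty$. The conditional mean of $\sup_{k<T(r)}|\Delta_k|$ is at most $r$. By (F1), each of the following is at most $Ce^{-cr^2}$:
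$$P\Big(\sup_{k<T(r)}|\Delta_k|\ge1.1r\Big),\qquad P(T<\infty,\ S<1.1r),$$
$$P(T<\infty,\ |\Delta_T|>0.3r),\qquad E(S-1.3r)_+.$$

Let $\rho$ be the first time that $|\Delta_t|\ge1.1r$. Consider the events
$$A=\{\rho\le\theta\wedge T\},\qquad B=\{T\le\theta,\ S\ge1.1r,\ |\Delta_T|\le0.3r\}.$$
Then $B\subset A$, and the estimates above give
$$P(A)\le q(r)+Ce^{-cr^2},\qquad P(B)\ge q(1.2r)-Ce^{-cr^2}.$$

For fixed $\omega,\omega'$, the process $|\Delta_{t\wedge\theta\wedge T}|$ is a submartingale. It is dominated by the integrable variable $S$. Optional stopping yields
$$1.1r\,P(A)\le E\big[|\Delta_{\theta\wedge T}|;A\big]\le1.3r\,P(A)-r\,P(B)+E(S-1.3r)_+.$$
Therefore
$$q(1.2r)\le0.2\,q(r)+Ce^{-cr^2}.$$
Since $0.2\cdot1.2^4<1$ and $q$ is nonincreasing, iteration gives $q(r)\le Cr^{-4}$.

(B) Given $W$, the times $\tau(\omega)$ and $\tau(\omega')$ are independent and identically distributed. Hence
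$$P(T(r)\le\tau)^2\le E\big[P(T(r)\le\tau\mid W)^2\big]=q(r).$$
By Jensen's inequality in $\omega'$, the conditional mean of $\sup_{k<T(r)}|\xi_k|$ is at most $r$. Using (F1) again,
$$P(|\xi_\tau|>2r)\le P(T(r)\le\tau)+P\Big(\sup_{k<T(r)}|\xi_k|>2r\Big)\le Cr^{-2}+e^{-r^2/2}.$$
Integration in $r$ completes the proof. Q.E.D.

*Proof of Proposition 4.* Put $\xi_t=(\eta_t-\bar\eta)(W_t)$. Given $W$, this variable is centered and 1-Lipschitz in the underlying standard normals. It vanishes at $\partial$ and satisfies $\xi_t\ge g_t$. In particular, $E[g_t\mid W]\le0$. For fixed $f$, the process $\xi_t-L_t$ is a supermartingale.

(A) We first treat one segment of the path. Let
$$\beta_t=P\big(\max_{k\le t}g_k\ge4\mid W\big).$$
Let $T$ be the first $t\ge0$ at which $W_t=\partial$, or $L_{t+1}\ge1$, or $\beta_t\ge\frac14$. This is a stopping time of $W$ alone. Write $\beta=\beta_T$ and $G=\max_{t\le T}g_t$. By the minimality of $T$,
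$$L_T<1,\qquad\beta\le\tfrac14+\Phi(-4)<\tfrac12.$$
The last part of (F1) therefore gives, for $z\ge0$,

$$E[(G-4-z)_+\mid W]\le\beta\int_z^\infty e^{-y^2/2}dy\le2\beta e^{-z}.\tag{17}$$

Let $\rho$ be the first time that $g_t\ge4$. Optional stopping and $E\xi_0=0$ give $E\xi_{\rho\wedge T}\le EL_T$. On $\{\rho\le T\}$ we have $\xi_\rho\ge4$. Since $\xi_T$ is conditionally centered with variance at most 1,
$$E[\xi_T\,1_{\{\rho>T\}}\mid W]\ge-\tfrac12\,1_{\{W_T\ne\partial\}}\ge-\tfrac12\,1_{\{L_{T+1}\ge1\}}-2\beta.$$
It follows that $2E\beta\le EL_T+\frac12P(L_{T+1}\ge1)$. Consequently,

$$E\beta\le E\min(L_{T+1},1).\tag{18}$$

(B) Restart the construction at time $T+1$, and continue until absorption. Let the $k$-th segment start at $t_k$. Denote its maximum and probability by $G^{(k)}$ and $\beta^{(k)}$, and put $l_k=L_{t_{k+1}}-L_{t_k}$. The starting times do not depend on $f$. By stationarity and the strong Markov property, (17) holds for each segment, and (18) holds conditionally on the walk up to $t_k$.

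Summing over the segments gives
$$E_i\big(\sup_tg_t-4-z\big)_+\le2e^{-z}E_i\sum_k\beta^{(k)}\le2e^{-z}E_iL_\infty=2e^{-z}\bar\eta_i.$$
This is (i).

For (ii), observe that
$$\sup_t(g_t-L_t/2)_+\le4+\sum_k\big(G^{(k)}-4-L_{t_k}/2\big)_+.$$
By (17) and (18), the expectation of the sum is at most
$$2E_i\sum_ke^{-L_{t_k}/2}\min(l_k,1).$$
Use $\min(l,1)\le(1-e^{-l/2})/(1-e^{-1/2})$. The resulting series telescopes, and the total is at most $4+2/(1-e^{-1/2})<10$. Q.E.D.
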